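# MORSE THEORY FOR SUB-RIEMANNIAN GEODESICS IN THE PRESENCE OF NONDEGENERATE ABNORMAL EXTREMALS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the energy on the space of horizontal paths joining two distinct points of a complete sub-Riemannian manifold of any constant rank. This space is singular at abnormal extremals, and we determine how they change the topology of the sublevel sets. We assume that the normal geodesics are nondegenerate. We also assume that every abnormal extremal satisfying the Goh and Legendre conditions has corank one, is not normal, satisfies the strengthened Legendre condition, and is nondegenerate in Dmitruk's quadratic order. Then, up to any prescribed degree in homotopy, such an extremal attaches exactly one cell if fixing the length does not lower the index of its second variation. The dimension of the cell is this index. All other abnormal extremals attach nothing. This yields Morse inequalities that count normal and abnormal geodesics together. The proof rests on a compactness theorem for normal geodesics of bounded index with unbounded multipliers.

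Key words: abnormal extremal, Morse index, Morse inequalities, quadratic order of estimation, Goh and Legendre conditions, third variation, penalization.

## 1 Statement of the problem and preliminaries

Let $M$ be a connected $n$-dimensional manifold with a bracket generating distribution $\mathcal D$ of rank $k+1\ge2$ and a complete sub-Riemannian metric. All data are $C^\infty$. In a local orthonormal frame $f_0,\dots,f_k$, horizontal paths are the trajectories of the system

$$\dot x=f_u(x),\qquad f_u=\sum_{i=0}^k u_if_i,\qquad t\in[0,1].\tag{1}$$

Fix points $q_0\ne q_1$. Let $W$ be the Hilbert manifold of horizontal $H^1$-paths issuing from $q_0$, and put

$$J(x)=\frac12\int|u|^2dt,\qquad E(x)=x(1),$$

$$\mathcal P=E^{-1}(q_1),\qquad \mathcal P^r=\{x\in\mathcal P:\ J(x)<r\}.$$

The space $\mathcal P$ has the homotopy type of the loop space of $M$ [6, 7]. Our problem is to find how $\mathcal P^r$ changes as $r$ grows.

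For abnormal extremals, sufficient conditions of a strong minimum were obtained by Dmitruk [1, Sec. 8], [2]. They concern the case of index zero. We use the quadratic order and the third variation of [1] to treat an arbitrary index. The result is Theorem 4.1.

A metric connection on $\mathcal D$ gives a parallel frame along every path. This identifies $W$ with $L_2^{k+1}[0,1]$, with $J=\frac12\|u\|_2^2$. We use the following standard facts [11]. If $u_\nu\to u$ weakly, then the trajectories and the solutions of the variational equations converge uniformly. In particular $E'(u_\nu)\to E'(u)$ in norm, and $E''(u_\nu)\to E''(u)$ on every finite-dimensional subspace. The form $E''(u)$ is compact.

Fix coordinates centered at $q_1$, so that $E(x)\in R^n$ whenever $x(1)$ is near $q_1$. The next lemma is a variant of the cross-section argument of [6, 7].

**Lemma 1.1.** *For any $b,\eta>0$ there are a ball $O$ around $q_1$ and a deformation $D_\vartheta$, $0\le\vartheta\le1$, of the set $\{J\le b,\ E\in O\}$ in $W$, such that*

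$$D_0x=x,\quad D_1x\in\mathcal P,\quad |E(D_\vartheta x)|\le|E(x)|,\quad J(D_\vartheta x)\le J(x)+\eta .$$

**Proof.** Take a frame near $q_1$. By the bracket condition there are arbitrarily small controls at which the endpoint map from $q_1$ is a submersion. Following such a control by its reverse, we get a small regular control $\omega_0$ with $\omega_0(1-t)=-\omega_0(t)$. Every multiple of $\omega_0$ returns any initial point to itself. The implicit function theorem gives controls $\omega(q,q')$, smooth in $q,q'$ near $q_1$, which steer $q$ to $q'$ and satisfy $\omega(q,q)=\omega_0$.

Let $x*_\tau\omega$ be the path $x$ run on $[0,1-\tau]$, followed by the trajectory of $\omega$ run on $[1-\tau,1]$. Its energy is $J(x)/(1-\tau)+\|\omega\|_2^2/(2\tau)$. Put $q=E(x)$ and perform in turn the deformations

$$x*_\tau0\ \ (0\le\tau\le\tau_0),\qquad x*_{\tau_0}\vartheta\omega_0,\qquad x*_{\tau_0}\omega(q,(1-\vartheta)q).$$

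It suffices to choose first $\tau_0$, then $\omega_0$, and then $O$ small enough, q.e.d.

## 2 Normal and abnormal extremals

A path $x\in\mathcal P$ is a *normal geodesic* if $J'(x)+\lambda E'(x)=0$ for some covector $\lambda$. It is *abnormal* if $\lambda E'(x)=0$ for some $\lambda\ne0$. Its *corank* is the codimension of the image of $E'(x)$.

**Definition 2.1.** A normal geodesic is *nondegenerate* if $E'(x)$ is onto and the Hessian of $J+\lambda E$, restricted to $\ker E'(x)$, has trivial kernel. The negative index of this restriction is the *index* of $x$.

Let $\psi(t)$ solve the adjoint equation of (1) with $\psi(1)=-\lambda$. With the convention $[f,g]=g'f-f'g$, define along $x$ the forms

$$F(c,d)=\langle\psi,[f_c,f_d]\rangle,\qquad T(c,d,e)=\langle\psi,[f_c,[f_d,f_e]]\rangle .$$

At a critical point of $J+\lambda E$ we have $u_i=\langle\psi,f_i\rangle$. Hence

$$\langle\dot u,\cdot\rangle=F(u,\cdot),\qquad \dot F=T(u,\cdot,\cdot),\tag{2}$$

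and $|u|$ is constant.

For a bounded control $u$ and an $H^1$-function $\eta$ with $\eta(0)=\eta(1)=0$, the Goh transformation [13] gives

$$\lambda E''(u)(\dot\eta,\dot\eta)=\int\big(F(\dot\eta,\eta)+T(\eta,u,\eta)\big)dt+O\big(|\lambda|\,\|\eta\|_1^2\big).\tag{3}$$

The computation is recalled in the Appendix.

**Definition 2.2.** An abnormal multiplier $\lambda$ is a *Legendre multiplier* if $F\equiv0$ and $T(c,u(t),c)\ge0$ for all $c$ and almost all $t$. On a smooth path of constant speed it is *strict* if $T(c,u(t),c)>0$ for all $t$ and all nonzero $c\perp u(t)$.

Legendre multipliers play the role of the set $G_0(\Lambda)$ of [1]. It is well known that an abnormal multiplier for which $\lambda E''$ has finite negative index is a Legendre multiplier [3], [11, Ch. 12].

Much is known about the two ends of our problem. On the one hand, abnormal paths can be minimizers. This was found by Montgomery [9] and developed by Liu and Sussmann [10], Agrachev and Sarychev [3], and Dmitruk [1, 2]. The paper [3] also computes the index of an abnormal extremal. On the other hand, critical point theory works when abnormal paths are absent [6, 7, 8]. Agrachev, Boarotto and Lerario [5] showed that abnormal paths are homotopically invisible for generic structures of rank at least three, where they all violate the condition $F\equiv0$.

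The remaining case is that of a nonminimizing path with a Legendre multiplier. In rank two, Agrachev and Boarotto [4] found a normal form of $E$ near such paths, in a topology stronger than $H^1$. They asked how the influence of the path on the sublevel sets depends on the indices of the Hessians of $E$ and of $(E,J)$. We answer this question in the nondegenerate case, for any rank.

## 3 Quadratic order, the second and third variations

Let $\hat x\in\mathcal P$ be a smooth path of constant speed with a strict Legendre multiplier $\hat\lambda$, $|\hat\lambda|=1$. In local considerations we multiply the metric by a constant so that $\hat x$ has length 1.

Extend $\hat x$ to a local diffeomorphism of a neighborhood of $[0,1]\times\{0\}\subset R^n$ into $M$. Pull the structure back, and choose an orthonormal frame in which $\hat x$ has the control $e_0=(1,0,\dots,0)$. Paths uniformly close to a reparametrization of $\hat x$ lift to this neighborhood, so self-intersections play no role. After a rotation of the coordinates at $q_1$ we may write

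$$E=(g,z)\in R^{n-1}\times R,\qquad \hat\lambda E=z .$$

Put $u=e_0+v$, where $v=(v_0,\dot y)$, $y(t)\in R^k$, $y(0)=0$. Denote

$$s(t)=\int_0^tu_0\,d\tau,\qquad \theta=\int v_0\,dt,\qquad\text{so that}\qquad J=\tfrac12+\theta+\tfrac12\|v\|_2^2 .$$

The quadratic order of [1] takes here the form

$$\gamma(v)=\theta^2+|y(1)|^2+\int|y|^2dt .\tag{4}$$

Let $H=R\times R^k\times L_2^k$ be the Hilbert space of triples $(\theta,h,y)$ with the norm $\gamma^{1/2}$, where $h$ replaces $y(1)$. The map $v\mapsto(\theta,y(1),y)$ sends bounded controls onto a dense subspace of $H$. We use the same letter for $v$ and its image.

Represent a nearby path as $x(t)=e^{f_{y(t)}}\circ e^{s(t)f_0}(\xi(t))$, where $\xi\in R^n$ are coordinates centered at $q_0$. Then

$$\dot\xi=u_0X(s,y,\xi)+Y(s,y,\xi)\dot y,\qquad\xi(0)=0,\tag{5}$$

where

$$X=e^{-sf_0}_*\big([f_y,f_0]+\tfrac12[f_y,[f_y,f_0]]+O(|y|^3)\big),\qquad Yc=e^{-sf_0}_*\big(\tfrac12[f_y,f_c]+O(|y|^2|c|)\big).$$

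Let $B(s)y$ be the part of $X$ linear in $(y,\xi)$, and put $(\mathcal By)(t)=\int_0^tB(\tau)y(\tau)\,d\tau$.

Denote $p=-\psi(0)$. Since $F\equiv0$, the functions $pX$ and $pY$ have no linear part for $s\in[0,1]$. The quadratic part of $pX$ has the form $Q(s)(y,y)+P(s)(\xi,y)$, and

$$Q(s)(y,y)=\tfrac12T(y,e_0,y)\ge a_0|y|^2,\qquad a_0>0 .$$

Let $\mathcal E(s)(y,y,\dot y)$ be the part of $pY(s,y,0)\dot y$ quadratic in $y$.

The endpoint $E$ is a smooth function of $(\theta,y(1),\xi(1))$. The linear part of its component $z$ is $p\xi(1)$. Let $z_2$ be the quadratic part of $z$, and $g_1$ the linear part of $g$. For $w=(\theta,h,y)\in H$ define

$$Aw=g_1(\theta,h,\mathcal By(1)),$$

$$\Omega(w)=z_2(\theta,h,\mathcal By(1))+\int\big(Q(t)(y,y)+P(t)(\mathcal By,y)\big)dt .\tag{6}$$

Thus $A=g'(0)$ and $\Omega=\frac12z''(0)$. We write $\Omega(\cdot,\cdot)$ for the associated symmetric bilinear form. It differs from $\int Q(y,y)\,dt$ by a compact form, so it is the sum of a positive definite form on $H$ and a compact one.

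The essential part of the third variation (compare [1, Sec. 4]) is

$$\rho(v)=\int\big(Q(t)(y,y)\,v_0+\mathcal E(t)(y,y,\dot y)\big)dt .\tag{7}$$

We need two expansions, both proved in the Appendix. The first concerns what [1] calls Pontryagin sequences. We omit the number of the term in a sequence when no confusion can arise.

**Lemma 3.1.** *Let $\delta\to0+$. Let $v$ and $\bar v$ be sequences that are bounded in $L_\infty$, tend to zero in $L_2$, and satisfy $\gamma(v)+\gamma(\bar v)=O(\delta^2)$. Suppose that the function $s$ corresponding to $v$ satisfies $\operatorname{dist}(s(t),[0,1])=O(\delta^{1/2})$ uniformly in $t$. Then*

$$g(v)=Av+o(\delta),\qquad g'(v)\bar v=A\bar v+o(\delta),$$

$$z(v)=\Omega(v)+\rho(v)+o(\delta^2),\qquad z'(v)\bar v=2\Omega(v,\bar v)+\rho'(v)\bar v+o(\delta^2).$$

Let $V_\varepsilon$ be the space $L_2^{k+1}$ with the norm $(\varepsilon\|w\|_2^2+\gamma(w))^{1/2}$. Put

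$$g_\varepsilon(w)=\varepsilon^{-1}g(\varepsilon w),\qquad z_\varepsilon(w)=\varepsilon^{-2}z(\varepsilon w).$$

**Lemma 3.2.** *On the ball of any fixed radius in $V_\varepsilon$, the $C^2$-norms of $g_\varepsilon-A$ and $z_\varepsilon-\Omega$ tend to zero as $\varepsilon\to0$.*

Introduce the critical subspaces

$$\mathcal L=\{w\in H:\ Aw=0\},\qquad\mathcal L_0=\{w\in\mathcal L:\ \theta=0\}.$$

Suppose that $\hat x$ has corank one, so that $A$ is onto, and that $\Omega|_{\mathcal L}$ has trivial kernel. By the Fredholm alternative there are unique $w_*\in\mathcal L$ and $\beta_*\in R^{n-1}$ such that

$$\Omega(w_*,\cdot)=\theta+\beta_*A\quad\text{on }H.\tag{8}$$

Put $\sigma=\Omega(w_*)=\theta(w_*)$.

**Definition 3.1.** A smooth path $\hat x\in\mathcal P$ of constant speed is a *nondegenerate abnormal geodesic* if it has corank one and a strict Legendre multiplier, $\Omega|_{\mathcal L}$ has trivial kernel, and $\sigma\ne0$. Its *index* is the negative index of $\Omega|_{\mathcal L}$. It is called *essential* if $\sigma>0$.

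**Remark 3.1.** The condition $\sigma\neq0$ says that $\hat x$ is not normal and that $\Omega|_{\mathcal L_0}$ has trivial kernel. The splitting $\mathcal L=Rw_*\oplus\mathcal L_0$ is then $\Omega$-orthogonal. Hence

$$\hat x\ \text{is essential}\iff\operatorname{ind}\Omega|_{\mathcal L}=\operatorname{ind}\Omega|_{\mathcal L_0}.$$

By density, these two numbers are the indices of the Hessians of $E$ and of $(E,J)$.

## 4 The main theorem

Fix $0\le a\le b<\infty$.

**Assumption 1.** Every path of $\mathcal P$ with $J\le b$ that has a Legendre multiplier is a nondecreasing reparametrization of a nondegenerate abnormal geodesic.

**Assumption 2.** Every normal geodesic in $\mathcal P$ with $a\le J\le b$ is nondegenerate.

Abnormal paths that are not normal and have no Legendre multiplier are not restricted at all. They may have any corank and may form continua.

We call a geodesic *counted* if it is either normal and nondegenerate, or abnormal and essential. Let $N_j$ be the number of counted geodesics of index $j$ with energy in $[a,b]$. Recall that a map is *$m$-connected* if it induces bijections on $\pi_j$ for $j<m$ and a surjection on $\pi_m$, for all base points.

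**Theorem 4.1.** *Let Assumptions 1 and 2 hold. Then:*

*i) All the numbers $N_j$ are finite.*

*ii) For every $m$ there is $\varepsilon_m>0$ with the following property. If $0<\varepsilon<\varepsilon_m$, one can attach finitely many cells to $\mathcal P^{a-\varepsilon}$, exactly $N_j$ of them in each dimension $j\le m$, so that the inclusion $\mathcal P^{a-\varepsilon}\subset\mathcal P^{b+\varepsilon}$ extends to an $m$-connected map of the resulting space.*

Taking $a=b$ and $m+1$ in place of $m$, we obtain the contribution of a single abnormal geodesic.

**Corollary 4.1.** *Let Assumption 1 hold. Suppose that the level $J=b$ contains no normal geodesics and exactly one nondegenerate abnormal geodesic $\hat x$. Then for $j\le m$ and $0<\varepsilon<\varepsilon_{m+1}$*

$$H_j(\mathcal P^{b+\varepsilon},\mathcal P^{b-\varepsilon};\mathbb Z)=\begin{cases}\mathbb Z,&\text{if }\ j=\operatorname{ind}\Omega|_{\mathcal L}=\operatorname{ind}\Omega|_{\mathcal L_0},\\0&\text{otherwise.}\end{cases}$$

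A nondegenerate abnormal geodesic of index zero is always essential. Its cell is a point, in agreement with the strict strong minimum given by [1, 2].

**Corollary 4.2.** *Let Assumptions 1 and 2 hold for all $a,b$. Let $N_j\le\infty$ be the total number of counted geodesics of index $j$, and let $b_j$ be the Betti numbers of the loop space of $M$ over any field. Then $N_j\ge b_j$. If $N_0,\dots,N_m$ are finite, then*

$$\sum_{j=0}^m(-1)^{m-j}N_j\ \ge\ \sum_{j=0}^m(-1)^{m-j}b_j .$$

**Proof.** Any finitely many homology classes of $\mathcal P$ come from some $\mathcal P^b$. So the first assertion follows from Theorem 4.1 with $a=0$.

Let $r$ exceed the energies of all counted geodesics of index at most $m$. By the theorem for the intervals $[r,b]$ and the compactness of discs, the inclusion $\mathcal P^r\subset\mathcal P$ is $m$-connected. Hence $\mathcal P$ receives an $m$-connected map from a finite complex with $N_j$ cells in each dimension $j\le m$. This implies the second assertion, q.e.d.

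**Remark 4.1.** Assumption 1 is vacuous for a generic distribution of rank at least three [12]. If the rank is two and brackets of length at most three span $TM$, then every path with a Legendre multiplier is automatically a nondecreasing reparametrization of a smooth path on which this multiplier is strict. These are the regular abnormal extremals of [10]. Only the corank and the two conditions on $\Omega$ then remain to be checked. The theorem does not cover paths of higher corank with a Legendre multiplier, nor paths with energy in $[a,b]$ that are both normal and abnormal.

**Example** (compare the examples in [4]). In $R^{2k+2}$ with coordinates $(s,y,\xi,z)$, where $y,\xi\in R^k$, take the orthonormal frame

$$f_0=\frac{\partial_s+\sum y_i\partial_{\xi_i}+(|y|^2-|\xi|^2)\partial_z}{1+\frac12\sin2\xi_1},\qquad f_i=\partial_{y_i}.$$

This structure is complete. Let $q_0=0$ and $q_1=(l,0,0,0)$, $l>0$.

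Differentiating the condition $F\equiv0$ gives $dy=-\xi\,ds$. Together with $d\xi=y\,ds$, this keeps the path on the $s$-axis. The Legendre inequality then makes $s$ monotone. So the only path to be examined is the segment of this axis. It has corank one and a strict Legendre multiplier. Up to positive factors,

$$\mathcal L=\{\xi\in H^1:\ \xi(0)=\xi(l)=0\},\qquad\Omega=\int_0^l(|\xi'|^2-|\xi|^2)\,ds,\qquad\theta=\int_0^l\xi_1\,ds .$$

For $l\notin\pi\mathbb Z$ the index is $k\lfloor l/\pi\rfloor$. Solving $-\xi_1''-\xi_1=1$, we find $\sigma=2\tan(l/2)-l$. Thus Assumption 1 holds for all $b$ when $l$ avoids a discrete set, and the segment is essential exactly when $\tan(l/2)>l/2$. Both types occur, with arbitrarily large indices, in every rank.

## 5 Normal geodesics of bounded index

Normal geodesics with large multipliers can oscillate rapidly around an abnormal path and lose energy in the limit. We show that a bound on the index rules this out. The scheme, a blow-up followed by a Liouville theorem, is borrowed from the work of Bahri and Lions [14] on elliptic equations.

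**Lemma 5.1.** *Let $T$ be a constant trilinear form on $R^{k+1}$, skew in its last two arguments, with $T(e_0,\cdot,\cdot)=0$. Suppose that $G(c,d)=T(c,e_0,d)$ is symmetric, and positive definite on $e_0^\perp$. Let $(u,F)$ solve (2) on the whole line, with $F$ skew and $|u|=\ell>0$. If*

$$I(\eta)=\int_R\big(|\dot\eta|^2+F(\dot\eta,\eta)+T(\eta,u,\eta)\big)dt\ \ge0$$

*for all smooth $\eta$ with compact support, then $u\equiv\ell e_0$.*

**Proof.** Define $y(t)\perp e_0$ by $G(y,\cdot)=F(e_0,\cdot)$. By (2), $\dot y$ is the component of $u$ orthogonal to $e_0$, and

$$\dot u_0=-G(y,u),\qquad\dot F=T(\dot y,\cdot,\cdot).\tag{9}$$

Thus $u_0+\frac12G(y,y)$ is constant. Hence $y$ is bounded, and so are $F$ and the acceleration $\alpha=\dot u$.

Differentiating the first equation (2) twice gives

$$\langle\ddot\alpha,\cdot\rangle=F(\dot\alpha,\cdot)+T(\alpha,u,\cdot)+2T(u,\alpha,\cdot).$$

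The last term vanishes on $\alpha$. Integrating by parts, we get for any scalar test function $\chi$

$$I(\chi\alpha)=\int\dot\chi^2|\alpha|^2dt .\tag{10}$$

For another scalar test function $\phi$, we use $F(\dot\eta,e_0)+T(\eta,u,e_0)=-\frac d{dt}G(y,\eta)$ and obtain

$$I(\eta+\phi e_0)=I(\eta)+\int\big(\dot\phi^2+2\dot\phi\,(\dot\eta_0+G(y,\eta))\big)dt .$$

The derivatives $\dot\phi$ are dense in $L_2(R)$. Therefore $I(\eta)\ge\|\dot\eta_0+G(y,\eta)\|_2^2$.

For $\eta=\chi\alpha$, relation (9) gives $\dot\eta_0+G(y,\eta)=\dot\chi\alpha_0-\chi G(u,u)$. With (10) this yields

$$\|\chi\,G(u,u)\|_2\le2\|\alpha\|_\infty\|\dot\chi\|_2 .$$

Let $\chi\to1$ locally uniformly, with $\|\dot\chi\|_2\to0$. We get $G(u,u)\equiv0$, so $u\equiv\pm\ell e_0$. For the minus sign and a unit vector $c\perp e_0$ we would have $I(\chi c)=\int(\dot\chi^2-\ell G(c,c)\chi^2)\,dt<0$ for such $\chi$. The lemma is proved.

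**Theorem 5.1.** *Let $\hat x\in\mathcal P$ be a smooth path of constant speed, of any corank, with a strict Legendre multiplier $\hat\lambda$. Let $x_\nu$ be critical points of $J+\lambda_\nu E$ on $W$ with bounded energies and bounded Morse indices. Suppose that*

$$|\lambda_\nu|\to\infty,\qquad\lambda_\nu/|\lambda_\nu|\to\hat\lambda,$$

*and that $x_\nu$ converge uniformly to a nondecreasing reparametrization of $\hat x$. Then $x_\nu\to\hat x$ in $W$. Moreover, in the frame of Sec. 3, with $\ell_\nu=|u_\nu|$, we have for every $\varkappa>0$*

$$\operatorname{mes}\{t:\ |u_\nu(t)-\ell_\nu e_0|\ge\varkappa\}=O(|\lambda_\nu|^{-1/2}).\tag{11}$$

**Proof.** Suppose that (11) fails, and take any $N$. Along a subsequence, the set in (11) contains $N$ points whose distances from each other and from $0$ and $1$, multiplied by $|\lambda_\nu|^{1/2}$, tend to infinity.

Let $t_\nu$ be one of these points, and put $\omega=|\lambda_\nu|^{1/2}+|F_\nu(t_\nu)|$. The functions $u_\nu$, $F_\nu/\omega$, $T_\nu/\omega^2$ of the variable $\tau=\omega(t-t_\nu)$ satisfy (2). The costates divided by $|\lambda_\nu|$ converge uniformly. So, along a further subsequence, these functions converge locally uniformly to a solution of (2) on $R$. For this solution $|u|=\ell>0$ and $u(0)\ne\ell e_0$. Its form $T$ is constant, and is a nonnegative multiple of the form of $\hat\lambda$ at some point of $\hat x$.

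We claim that $I(\eta)<0$ for some test function $\eta$. If the multiple is positive, this follows from Lemma 5.1. Indeed, $T(e_0,\cdot,\cdot)=0$ is the derivative of the identity $F\equiv0$ along $\hat x$, and $G$ is then symmetric by the Jacobi identity. If the multiple is zero, the limit $F$ is a nonzero constant. We then take a loop $\eta$ with $\int F(\dot\eta,\eta)<0$ and run it slowly.

Put $\eta_\nu(t)=\omega^{-1/2}\eta(\omega(t-t_\nu))$. Then

$$\int\big(|\dot\eta_\nu|^2+F_\nu(\dot\eta_\nu,\eta_\nu)+T_\nu(\eta_\nu,u_\nu,\eta_\nu)\big)dt\to I(\eta)<0,\qquad|\lambda_\nu|\,\|\eta_\nu\|_1^2=O(\omega^{-1}).$$

For large $\nu$, the $N$ functions so constructed have disjoint supports in $(0,1)$. By (3), the Hessian of $J+\lambda_\nu E$ is negative definite on the span of their derivatives. Since $N$ is arbitrary, this contradicts the bound on the indices.

Thus (11) holds, and $u_\nu-\ell_\nu e_0\to0$ in $L_2$. The limit path therefore has constant speed. So it is $\hat x$, and the convergence is strong, q.e.d.

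## 6 The penalized problem

Choose a smooth function $\varphi$ on $M$ that equals $\frac12|q|^2$ in a coordinate ball around $q_1$ and is bounded away from zero outside this ball. Put

$$J_\mu=J+\mu\,\varphi(E),\qquad\mu\to\infty .$$

This is a smooth functional on the Hilbert space $W$. Its gradient is the identity plus a compact map, and its sublevel sets are bounded, so it satisfies the Palais–Smale condition.

At bounded levels and for large $\mu$, its critical points are the solutions of

$$J'+\lambda E'=0,\qquad\lambda=\mu E .\tag{12}$$

The Hessian at such a point is

$$J''+\lambda E''+\mu|E'\cdot|^2 .\tag{13}$$

We will use the following elementary fact.

**Lemma 6.1.** *Let $S$ be a symmetric form on a Hilbert space, and $K$ a linear map onto $R^d$. Suppose that $S$, $K$, a right inverse of $K$, and the inverse of $S|_{\ker K}$ have norms at most $C$. Then for $\mu\ge\mu_0(C)$ the form $S+\mu|K\cdot|^2$ is nondegenerate and has the same index as $S|_{\ker K}$.*

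**Proof.** The $S$-orthogonal complement of $\ker K$ is complementary to $\ker K$. On it $K$ has an inverse bounded in terms of $C$. So $S+\mu|K\cdot|^2$ is positive definite on this complement for large $\mu$, q.e.d.

Let $x$ be a nondegenerate normal geodesic. Write (12) as $J'+\lambda E'=0$, $E=\lambda/\mu$, and apply the implicit function theorem at $1/\mu=0$. For large $\mu$ it gives exactly one solution near $x$ and its multiplier. We denote it by $x_\mu$. Clearly $x_\mu\to x$ and $J_\mu(x_\mu)\to J(x)$. By Lemma 6.1, $x_\mu$ is nondegenerate and has the index of $x$.

Now let $\hat x$ be a nondegenerate abnormal geodesic. In the notation of Sec. 3, write $\lambda=(\beta,\zeta)$. Then (12) reads

$$\theta(\bar v)+\langle v,\bar v\rangle+\beta g'(v)\bar v+\zeta z'(v)\bar v=0\quad\forall\bar v,\qquad\beta=\mu g,\quad\zeta=\mu z .\tag{14}$$

### 6.1 An a priori estimate

**Proposition 6.1.** *Let a sequence of solutions of (12), with $\mu\to\infty$, satisfy the hypotheses of Theorem 5.1 for a nondegenerate abnormal geodesic $\hat x$. Then $\hat x$ is essential, and*

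$$\zeta v\to-\tfrac12w_*\ \text{ in }H,\qquad\zeta\|v\|_2^2\to0,\qquad\beta\to\beta_*,\qquad\zeta^3/\mu\to\sigma/4 .\tag{15}$$

**Proof.** We may pass to subsequences freely. We have $\zeta\to+\infty$, and hence $z>0$. Put $\delta=\gamma(v)^{1/2}+1/\zeta$.

By Theorem 5.1, $v$ is bounded and tends to zero in $L_2$. By (11), $u_0\ge0$ outside a set of measure $O(\zeta^{-1/2})$. Since $s(0)=0$ and $s(1)=1+\theta$, it follows that $\operatorname{dist}(s(t),[0,1])=O(\delta^{1/2})$. So Lemma 3.1 applies.

*Step 1.* Take in (14) $\bar v=\delta\bar w$, with a fixed bounded $\bar w$. Then $\rho'(v)\bar v=o(\delta^2)$, and

$$\theta(\bar w)+\beta(A\bar w+o(1))+2\zeta\,\Omega(v,\bar w)=o(\zeta\delta).\tag{16}$$

Since $A$ is onto and $\zeta\delta\ge1$, we get $\beta=O(\zeta\delta)$. Also $z=O(\delta^2)$, so $g=\beta z/\zeta=O(\delta^3)$. Therefore

$$Av=o(\delta).\tag{17}$$

*Step 2.* We show that $\zeta\delta$ is bounded. Suppose that $\zeta\delta\to\infty$. Then $\gamma(v)\sim\delta^2$.

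By (16) and (17), any weak limit of $v/\delta$ in $H$ belongs to the kernel of $\Omega|_{\mathcal L}$. Hence $v/\delta\to0$ weakly, and (16) gives $\beta=o(\zeta\delta)$. In particular $\|y\|_2\sim\delta$, and the compact part of $\Omega$ is negligible. Put

$$L(v)=\int\big(Q(y,y)u_0+\mathcal E(y,y,\dot y)\big)dt .$$

For every sequence $\bar v=(\bar v_0,\dot{\bar y})$ allowed in Lemma 3.1 we now have

$$z=L(v)+o(\delta^2),\qquad\langle u,\bar v\rangle+\zeta L'(v)\bar v=o(\zeta\delta^2).\tag{18}$$

First we show that $y$ concentrates on a set of small measure. Put $r=\delta\|v\|_2^{-1/2}$ and $\Delta=\{t:|y(t)|>r\}$. Then $\operatorname{mes}\Delta\le\|v\|_2\to0$. Take $\bar v_0=0$, and let $\bar y$ be the projection of $y$ onto the ball of radius $r$. Then $\langle u,\bar v\rangle\ge0$ and $|y|\,|\dot{\bar y}|\le r|\dot y|$. Hence

$$|\rho'(v)\bar v|\le Cr\int|y|\,|v|\,dt\le Cr\delta\|v\|_2=o(\delta^2).$$

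So (18) gives $\int Q(y,\bar y)\,dt\le o(\delta^2)$. The integrand is nonnegative, and $\bar y=y$ outside $\Delta$. Therefore

$$\int_{[0,1]\setminus\Delta}|y|^2dt=o(\delta^2).\tag{19}$$

Next we use a variation that dilates the path on $\Delta$ and also stretches it along $f_0$. Let $c=\int u_0\,dt=1+\theta$, and take

$$\bar y=y,\qquad\bar v_0=\phi-\int\phi\,dt,\qquad\phi=(u_0+c)\mathbf 1_\Delta .$$

The speed $|u|$ is constant and is at least $|c|$. Hence

$$\langle u,\bar v\rangle=\|\dot y\|_2^2+\int_\Delta(u_0^2-c^2)\,dt\ \ge\int_\Delta(|u|^2-c^2)\,dt\ \ge0 .$$

On the other hand, by (19) and the inequality $z>0$,

$$L'(v)\bar v=3L(v)+\int Q(y,y)\,dt+o(\delta^2)\ \ge\ (a_0+o(1))\,\delta^2 .$$

This contradicts (18). Thus $\zeta\delta$ and $\beta$ are bounded.

*Step 3.* Take $\bar v=v$ in (14). Lemma 3.1 gives $\|v\|_2^2=O(\delta)$. Then $\|y\|_\infty^2\le2\|y\|_2\|\dot y\|_2=O(\delta^{3/2})$, so $\rho(v)=O(\delta^{9/4})$. For $w=\zeta v$, the same equation together with (17) now gives

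$$\theta(w)+\zeta\|v\|_2^2+2\Omega(w)\to0 .\tag{20}$$

By (16), (17) and (8), $\beta\to\beta_*$ and $w\to w_\infty=-\frac12w_*$ weakly in $H$. The limit satisfies $\theta(w_\infty)+2\Omega(w_\infty)=0$. Since $\Omega$ is positive definite up to a compact form, (20) implies that $\zeta\|v\|_2^2\to0$ and that $w\to w_\infty$ strongly.

Finally, $\zeta^3/\mu=\zeta^2z\to\Omega(w_\infty)=\sigma/4$. Since $z>0$ and $\sigma\ne0$, we conclude that $\sigma>0$, q.e.d.

### 6.2 Existence, uniqueness and the index

**Proposition 6.2.** *Let $\hat x$ be essential. For large $\mu$ the functional $J_\mu$ has a nondegenerate critical point $\hat x_\mu$ whose index is that of $\hat x$. We have $\hat x_\mu\to\hat x$ and $J_\mu(\hat x_\mu)\to J(\hat x)$. Any sequence of critical points satisfying (15) eventually coincides with $\hat x_\mu$.*

**Proof.** Put $\varepsilon=(4/(\sigma\mu))^{1/3}$, $v=\varepsilon w$ and $\zeta=\kappa/\varepsilon$. Then (14) becomes a system for $(w,\beta,\kappa)\in V_\varepsilon\times R^{n-1}\times R$:

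$$\theta+\varepsilon\langle w,\cdot\rangle+\beta g_\varepsilon'(w)+\kappa z_\varepsilon'(w)=0,\qquad g_\varepsilon(w)=\frac\sigma4\varepsilon^2\beta,\qquad z_\varepsilon(w)=\frac\sigma4\kappa .\tag{21}$$

By Lemma 3.2, on bounded sets it differs by $o(1)$ in $C^1$ from the polynomial system

$$\theta+\varepsilon\langle w,\cdot\rangle+\beta A+2\kappa\Omega(w,\cdot)=0,\qquad Aw=0,\qquad\Omega(w)=\frac\sigma4\kappa .\tag{22}$$

By density, choose $w_\varepsilon$ such that $w_\varepsilon\to-\frac12w_*$ in $H$ and $\varepsilon\|w_\varepsilon\|_2^2\to0$. By (8), the point $(w_\varepsilon,\beta_*,1)$ solves (22) up to $o(1)$.

We check that the linearization at this point is uniformly invertible. The map $A$ has a right inverse bounded independently of $\varepsilon$. After eliminating the variations of $\beta$ and $\kappa$, we are left, up to $o(1)$, with the form

$$S_\varepsilon(\bar w)=\varepsilon\|\bar w\|_2^2+S(\bar w),\qquad S=2\Omega+\frac4\sigma\,\theta^2,$$

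on $\ker A\subset V_\varepsilon$. The splitting $\mathcal L=Rw_*\oplus\mathcal L_0$ is $S$-orthogonal, $S(w_*)=6\sigma>0$, and $S=2\Omega$ on $\mathcal L_0$. So $S|_{\mathcal L}$ is nondegenerate, and its index is the index $i$ of $\hat x$.

The controls lying in $\ker A$ are dense in $\mathcal L$, since $\mathcal L$ has finite codimension. Choose among them an $i$-dimensional subspace on which $S$ is negative definite. On its $S$-orthogonal complement in $\mathcal L$ we have $S\ge\mathrm{const}\cdot\gamma$ with a positive constant. For small $\varepsilon$, the form $S_\varepsilon$ is therefore uniformly negative definite on this subspace and uniformly positive definite on a complement, in the norm of $V_\varepsilon$. So it is uniformly invertible and has index $i$.

By the contraction principle, (21) has exactly one solution in a ball of fixed small radius around $(w_\varepsilon,\beta_*,1)$, and its distance from the center tends to zero. This defines $\hat x_\mu$. Sequences satisfying (15) eventually enter this ball. Moreover $\|v\|_2\to0$, and the penalty term $(|\beta|^2+\zeta^2)/(2\mu)$ tends to zero.

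The Hessian (13), multiplied by $\varepsilon$, equals

$$\Big[\varepsilon\|\cdot\|_2^2+\beta g_\varepsilon''+\kappa z_\varepsilon''+\frac4\sigma(z_\varepsilon'\,\cdot)^2\Big]+\mu\varepsilon\,|g_\varepsilon'\,\cdot|^2 .$$

The form in brackets is uniformly bounded and equals $S_\varepsilon+o(1)$ on $\ker A$. Also $g_\varepsilon'=A+o(1)$ and $\mu\varepsilon\to\infty$. By Lemma 6.1 the Hessian is nondegenerate and has index $i$, q.e.d.

## 7 Proof of Theorem 4.1

Let $\mathcal G_m$ be the set of counted geodesics with index at most $m$ and energy in $[a,b]$.

**Lemma 7.1.** *Let $\mu_\nu\to\infty$. Let $x_\nu$ be critical points of $J_{\mu_\nu}$ of index at most $m$, with $\operatorname{dist}(J_{\mu_\nu}(x_\nu),[a,b])\to0$. Then there is $x\in\mathcal G_m$ such that $x_\nu=x_{\mu_\nu}$ along a subsequence.*

**Proof.** The controls have constant, bounded speeds. We may assume that they converge weakly to a bounded control $u\in\mathcal P$, with $J(u)\le b$. Let $\lambda_\nu$ be the multipliers in (12).

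Suppose that $\lambda_\nu$ are bounded. By (12), a subsequence converges strongly to a normal geodesic. The penalty term $|\lambda_\nu|^2/(2\mu_\nu)$ tends to zero, so the energy of this geodesic lies in $[a,b]$. It is nondegenerate by Assumption 2, and the assertion follows from the uniqueness of $x_\mu$.

Otherwise we may assume that $|\lambda_\nu|\to\infty$ and $\lambda_\nu/|\lambda_\nu|\to\hat\lambda$. Then $\hat\lambda E'(u)=0$. By (13), the index of $J''+\lambda_\nu E''$ is at most $m+n$. Dividing by $|\lambda_\nu|$, we get the same bound for $\hat\lambda E''(u)$. So $\hat\lambda$ is a Legendre multiplier.

By Assumption 1, the limit path is a reparametrization of a nondegenerate abnormal geodesic. Since the corank is one, $\hat\lambda$ is its strict multiplier. Propositions 6.1 and 6.2 complete the proof.

**Proof of i).** Suppose that $\mathcal G_m$ contains distinct geodesics $x^1,x^2,\dots$ Apply Lemma 7.1 to $x^\nu_{\mu_\nu}$, with $\mu_\nu$ growing fast enough. It shows that a subsequence of $x^\nu$ converges in $W$ to some $x\in\mathcal G_m$. We may assume that $x^\nu\ne x$.

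Now increase $\mu_\nu$ so that also $x^\nu_{\mu_\nu}\ne x_{\mu_\nu}$ for every $\nu$. These critical points still converge to $x$. This contradicts Lemma 7.1.

**Proof of ii).** By i) and Lemma 7.1, there is $\varepsilon_m\in(0,1)$ with the following property. For large $\mu$, the critical points of $J_\mu$ with index at most $m+1$ and value in $[a-\varepsilon_m,b+\varepsilon_m]$ are exactly the points $x_\mu$, $x\in\mathcal G_{m+1}$. We call the intervals $(a-\varepsilon_m,a)$ and $(b,b+\varepsilon_m)$ *gaps*.

The gradient of $J_\mu$ is a smooth Fredholm map of index zero. By the Sard–Smale theorem [16], adding an arbitrarily small affine functional turns $J_\mu$ into a Morse function $\tilde J$. At bounded levels the critical set is compact, and the index is lower semicontinuous. So the above list of critical points is only slightly displaced.

Put $W^r=\{\tilde J\le r\}$. By Morse theory on Hilbert space [15], passing a critical point of $\tilde J$ attaches a cell whose dimension is its index. Thus, for $r<r'$ in a given compact part of a gap and for large $\mu$, the inclusion $W^r\subset W^{r'}$ is $(m+1)$-connected.

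Given $\eta>0$, take $\mu$ large and the perturbation small. Lemma 1.1, used with $b+2$ and $\eta/3$, gives for all $r\le b+1$

$$\mathcal P^r\subset W^{r+\eta},\quad D_1W^r\subset\mathcal P^{r+\eta},\quad D_\vartheta W^r\subset W^{r+\eta},\quad D_\vartheta\mathcal P^r\subset\mathcal P^{r+\eta}.\tag{23}$$

We first show that $\mathcal P^r\subset\mathcal P^{r'}$ is $(m+1)$-connected when $r<r'$ lie in one gap. Consider a map of a disc of dimension at most $m+1$ into $\mathcal P^{r'}$, with boundary in $\mathcal P^r$. By compactness, it is a map into the pair $(\mathcal P^{r'-2\eta},\mathcal P^{r-2\eta})$ for small $\eta$. Choose $\mu$ for this $\eta$. In the pair $(W^{r'-\eta},W^{r-\eta})$ the map can be deformed into the smaller set. Applying $D_1$ and using (23), we deform it into $\mathcal P^r$ within the pair $(\mathcal P^{r'},\mathcal P^r)$.

Now fix $0<\varepsilon<\varepsilon_m$, then a small $\eta$, and then a large $\mu$. Put $a'=a-\varepsilon-\eta$ and $b'=b+\varepsilon-\eta$. We may assume that these are regular values of $\tilde J$. For $r=a'$ and $r=b'$ consider the maps

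$$\mathcal P^{r-\eta}\subset W^r\xrightarrow{\ D_1\ }\mathcal P^{r+\eta}\subset W^{r+2\eta}.$$

By (23), both compositions of two consecutive maps are homotopic to inclusions, and these inclusions induce bijections on $\pi_j$ for $j\le m$. Hence so does $D_1$.

Relative to $W^{a'}$, the set $W^{b'}$ is homotopy equivalent to a space $K$ obtained from $W^{a'}$ by attaching finitely many cells. Exactly $N_j$ of them have dimension $j$, for each $j\le m$. Glue $K$ to $\mathcal P^{a-\varepsilon}$ along $D_1:W^{a'}\to\mathcal P^{a-\varepsilon}$. The resulting space $Z$ is $\mathcal P^{a-\varepsilon}$ with the same cells attached, and we have maps

$$K\longrightarrow Z\longrightarrow\mathcal P^{b+\varepsilon}.$$

The first is $m$-connected, being a pushout of an $m$-connected map along a cofibration. The composition is $m$-connected too. Hence the second map, which extends the inclusion of $\mathcal P^{a-\varepsilon}$, is $m$-connected. Theorem 4.1 is proved.

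## APPENDIX

**Proof of (3).** Let $Z(t)$ and $K(t)$ be the fields $f_{\eta(t)}$ and $[f_{u(t)},f_{\eta(t)}]$, pulled back to time zero by the flow of $u$. The pull-back of $f_{\dot\eta(t)}$ is $\dot Z-K$. Let $\Phi$ be the linear function $\lambda q$ composed with this flow at time 1, so that $d\Phi(q_0)=-\psi(0)$.

Regarding vector fields as operators, we have at $q_0$

$$\lambda E''(\dot\eta,\dot\eta)=2\iint_{\tau<t}(\dot Z-K)(\tau)\,(\dot Z-K)(t)\,\Phi\;d\tau\,dt .$$

Since $Z(0)=Z(1)=0$, integration by parts turns this into

$$\int\big([Z,\dot Z-K]-[Z,K]\big)\Phi\,dt+2\iint_{\tau<t}K(\tau)K(t)\Phi\;d\tau\,dt .$$

The first integrand is $F(\dot\eta,\eta)+T(\eta,u,\eta)$. The double integral is $O(|\lambda|\,\|\eta\|_1^2)$, uniformly for bounded $u$.

**The remainders in (5).** Below, $c$ denotes various smooth functions of $(t,s,y,\xi)$. The fields $X$ and $Y$ vanish at $y=0$. So, by Hadamard's lemma, $\dot\xi-B(t)y$ is a finite sum of terms

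$$c\,y_i\,e,\qquad e\ \text{a component of}\ v,\ s-t,\ y\ \text{or}\ \xi .\tag{24}$$

Likewise, $p\dot\xi$ equals $Q(t)(y,y)+P(t)(\xi,y)$, plus the integrand of (7), plus a finite sum of terms

$$c\,y_i\,e'e''u_l,\qquad c\,y_i\,\xi_j\,v_l,\qquad r(s)\,y_i\,u_l .\tag{25}$$

Here $e'$ is a component of $y$ or $\xi$, and $e''$ is a component of $y$, $\xi$ or $s-t$. The functions $r$ are smooth and vanish on $[0,1]$. They appear because the identity $F\equiv0$ need not persist beyond the ends of $\hat x$.

**Proof of Lemma 3.1.** Denote by $\bar s,\bar y,\bar\xi$ the derivatives of $s,y,\xi$ in the direction $\bar v$. The functions $s-t$, $y$, $\bar s$, $\bar y$ tend to zero uniformly. Equation (5), its variational equation and Gronwall's lemma give $\|\xi\|_\infty+\|\bar\xi\|_\infty=O(\delta)$.

Thus every factor in (24) and in the first two terms of (25) obeys the same bounds as its variation. The terms (24) and their variations have $L_1$-norm $o(\delta)$, because $\|y\|_2=O(\delta)$ and $\|e\|_2\to0$. Hence, uniformly in $t$,

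$$\xi=\mathcal By+o(\delta),\qquad\bar\xi=\mathcal B\bar y+o(\delta).$$

The first two terms of (25) have $L_1$-norms at most $C\|y\|_2\|e'\|_2\|e''\|_\infty$ and $C\|y\|_2\|\xi\|_\infty\|v\|_2$. Both are $o(\delta^2)$, and the same holds for their variations. For the third term we have

$$|r(s)|+|r'(s)|\le C\operatorname{dist}(s,[0,1])^4=O(\delta^2),$$

so this term and its variation contribute $O(\delta^3)$. It remains to insert these estimates into the Taylor expansion of $E$ in $(\theta,y(1),\xi(1))$.

**Proof of Lemma 3.2.** Put $v=\varepsilon w$ and $\xi=\varepsilon\Xi$, with $(w,\Xi)$ in a ball of fixed radius in $V_\varepsilon\times C[0,1]$. Then

$$\|v\|_2+\|s-t\|_\infty\le C\varepsilon^{1/2},\qquad\|y\|_\infty\le C\varepsilon^{3/4},$$

$$|\theta|+|y(1)|+\|y\|_2+\|\xi\|_\infty\le C\varepsilon .$$

By Taylor's formula at the point $t\in[0,1]$, we may write $r(s)=c\,(s-t)^4$. The terms (24) therefore have $L_1$-norm $O(\varepsilon^{3/2})$. The terms (25) and the integrand of (7) have $L_1$-norm $O(\varepsilon^{9/4})$.

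After the substitution $u=e_0+v$, each term is a coefficient $c$ times a multilinear expression in $(w,\Xi)$, and these estimates bound the norm of the multilinear map. The coefficient $c$, as a map into $C[0,1]$, has uniformly bounded derivatives. So the same estimates hold in $C^2$.

Equation (5) thus takes the form $\Xi=\mathcal B(y/\varepsilon)+\mathcal R(w,\Xi)$, with $\mathcal R=O(\varepsilon^{1/2})$ in $C^2$. By the implicit function theorem, $\Xi-\mathcal B(y/\varepsilon)=O(\varepsilon^{1/2})$ in $C^2$ as a function of $w$. The Taylor expansion of $E$ now gives $g_\varepsilon-A=O(\varepsilon^{1/2})$ and $z_\varepsilon-\Omega=O(\varepsilon^{1/4})$ in $C^2$, q.e.d.
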